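# Optimal Growth for Gaussian Elimination with Deterministic Sketch-Based Column Pivoting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Melgaard and Gu protect Gaussian elimination with partial pivoting against element growth by choosing each pivot column from the column norms, or from a sketch, of the Schur complement. We determine how much protection a deterministic rule of this kind can give. The rule may use $A^TA$, all earlier pivot rows and, at every stage, $n^{1-\epsilon}$ adaptively chosen linear combinations of the rows of $A$, for a fixed $\epsilon>0$. Its running time is unrestricted. We prove that every such rule has growth factor $n^{\Omega(\ln n/\ln\ln n)}$, in exact arithmetic, on some nonsingular matrix. A polynomial-time rule in the same class shows that this exponent is optimal up to a constant factor. For a randomized rule, the lower bound holds for each fixed seed, with a matrix that depends on the seed.

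## 1. Background and Motivation

Gaussian elimination with partial pivoting (GEPP) keeps all multipliers at most one in modulus, but the entries of its Schur complements can grow by a factor $2^{n-1}$. Complete pivoting reduces the worst case to $n^{O(\ln n)}$ [14], at the cost of searching the whole Schur complement at every stage.

Melgaard and Gu [11] proposed an intermediate design, in which partial pivoting chooses the rows and a separate rule chooses the columns. Their algorithm GE2CP takes the column of largest Euclidean norm. Their algorithm GERCP estimates these norms from a small random sketch. Sketches have since been used to select pivots in other factorizations [6, 15].

The growth bounds stated in [11] are again $n^{O(\ln n)}$, whereas backward stability calls for a polynomial bound. The design leaves much room for improvement. One could enlarge the sketch, redraw it at every stage, or replace column norms by volumes or leverage scores. Melgaard and Gu themselves suggest choosing columns in blocks. Moreover, Shah and Urschel [13] have shown that every nonsingular matrix has a row permutation with polynomial growth, although it need not be one that partial pivoting would select. It is therefore natural to ask whether a sufficiently good column rule gives GEPP polynomial growth.

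We show that no deterministic rule based on column geometry and row sketches does. We call such rules *sketching rules* (Definition 2.3). Our main result, Theorem 3.4, says that a sketching rule with at most $n^{1-\epsilon}$ sketch rows per stage has growth at least
$$n^{c\,\epsilon^2\ln n/\ln\ln n}$$
on some nonsingular matrix, for all large $n$. Here $c>0$ is an absolute constant. Theorem 3.8 gives a sketching rule with growth at most $n^{(1/2+o(1))\ln n/\ln\ln n}$ on every nonsingular matrix. The best worst-case growth in this class is thus $n^{\Theta(\ln n/\ln\ln n)}$, which is superpolynomial but below Wilkinson's bound.

The closest earlier lower bounds are those of [13] for complete and rook pivoting. Each concerns one specified strategy. Our construction must succeed whichever column is chosen next, even against a rule that knows the singular values and right singular vectors of every Schur complement. It does so by feeding the rule pivot rows that form a strictly triangular Gaussian matrix in the order the rule itself has chosen.

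Section 2 gives the notation and the model. Section 3 proves the two theorems, using two lemmas that are proved in the Appendix.

## 2. The Setup and Background

Throughout, $A\in\mathbb R^{n\times n}$ is nonsingular and arithmetic is exact.

### 2.1 Notation

We use Matlab notation for submatrices and perform no physical swaps. Put $S_1=A$. At stage $k$, a rule chooses an unused column $\alpha_k$. Partial pivoting then chooses a row $\beta_k$ maximizing $|S_k(\beta_k,\alpha_k)|$, and
$$S_{k+1}=S_k-\frac{S_k(:,\alpha_k)\,S_k(\beta_k,:)}{S_k(\beta_k,\alpha_k)}.$$
Thus $S_k$ is the usual Schur complement, padded with zero rows and columns.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_{1,2}$ for the largest Euclidean column norm, $\sigma_t(\cdot)$ for the $t$th largest singular value, and $\mathbf e_i$ for the $i$th coordinate vector.

### 2.2 Useful Preliminary Tools

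#### 2.2.1 Tools from Matrix Analysis

Let $G$ be positive definite of order $d$. Let $e_t(G)$ be the sum of its principal minors of order $t$, with $e_0=1$. Define
$$\gamma_t(G)=\ln\frac{e_t(G)}{e_{t-1}(G)}\qquad(1\le t\le d),$$
and put $\gamma_0=+\infty$ and $\gamma_t=-\infty$ for $t>d$. Newton's inequalities [8] give $\gamma_1\ge\gamma_2\ge\cdots$. These numbers interlace under rank-one updates, as eigenvalues do.

**Lemma 2.1 (Interlacing).** *If $H$ is positive definite and $w$ is a vector, then $\gamma_t(H)\le\gamma_t(H+ww^T)\le\gamma_{t-1}(H)$ for all $t\ge1$.*

The proof is in the Appendix.

#### 2.2.2 Tools from Probability Theory

**Theorem 2.2 (Gaussian concentration [2]).** *If $g$ is a standard Gaussian vector and $f$ is $L$-Lipschitz, then $\mathbb P\{f(g)\ge\mathbb Ef(g)+u\}\le e^{-u^2/(2L^2)}$ for all $u\ge0$.*

### 2.3 Growth Factors and Sketching Rules

Following [11], we use the column growth factor
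$$\rho_{col}(A)=\frac{\max_k\|S_k\|_{1,2}}{\|A\|_{1,2}}.$$
It differs by at most a factor $\sqrt n$ from the element growth factor in the classical backward error bound [9]. Our asymptotic results therefore hold for both.

**Definition 2.3 (Sketching rules).** An *$r$-sketching rule* is a deterministic procedure that chooses $\alpha_k$ from the following information:

1. the Gram matrix $A^TA$;
2. the indices $\beta_l$ and the rows $A(\beta_l,:)$, for $l<k$;
3. products $\omega^TA$, of which it may request $r$ at each stage, choosing each $\omega\in\mathbb R^n$ after seeing all earlier answers.

Its memory and running time are unrestricted.

We have $S_k=AZ_k$, where $Z_k$ is determined by the earlier pivot rows and the indices $\alpha_l$. A sketching rule therefore knows $S_k^TS_k$ exactly, and it knows $\omega^TS_k$ for every $\omega$ requested so far.

### 2.4 Known Pivoting Strategies

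GEPP and GE2CP are $0$-sketching rules. So is any deterministic rule based on inner products of columns of $S_k$, including selection by column-pivoted QR, strong rank-revealing QR, maximum column volume or column leverage scores. For each fixed $r\times n$ sampling matrix, GERCP is an $r$-sketching rule, whatever the pivot-block size.

Complete and rook pivoting inspect the entries of columns and are not sketching rules. Quasi-polynomial upper bounds for them appear in [1, 7, 14], and quasi-polynomial lower bounds in [13].

## 3. The Adversary and Main Results

We first construct bad pivot rows for every column order in a smaller space $\mathbb R^m$. We then embed these rows in a square matrix so that partial pivoting selects them. Finally, we give a rule that matches the resulting lower bound.

### 3.1 An Adversary for Every Column Order

Fix a constant $D$, let $m\le n\le m^D$, and let $m$ be sufficiently large in terms of $D$. Put
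$$\tau=m^{-1/3},\qquad \eta=4\tau\sqrt{\ln n}.$$
Let $V_1\in\mathbb R^{m\times n}$ have orthonormal rows, with any $m$ columns linearly independent. For example, orthonormalize the rows of a Vandermonde matrix with distinct nodes.

At step $k\le m$, an opponent names an unused column $\alpha_k$. Put $v_k=V_k(:,\alpha_k)$ and $q_k=v_k/\|v_k\|$. We answer with a vector $z_k\perp q_k$, and
$$V_{k+1}=V_k-q_k(q_k+z_k)^TV_k=(I-q_kq_k^T)V_k-q_kz_k^TV_k.\tag{3.1}$$
This is an elimination step with pivot column $v_k$ and pivot row $(q_k+z_k)^TV_k$.

For $l>k$, each column of $V_l$ differs from the same column of $V_k$ by a combination of columns $\alpha_k,\dots,\alpha_{l-1}$ of $V_k$. Hence any $m-k+1$ unused columns of $V_k$ are independent, and in particular $v_k\ne0$. Also,
$$(q_k+z_k)^TV_l=0\qquad(l>k).\tag{3.2}$$
The two terms on the right of (3.1) have orthogonal ranges. Thus, for every $y\in\mathbb R^n$,
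$$\|V_{k+1}y\|^2=\min_{t\in\mathbb R}\|V_k(y+t\mathbf e_{\alpha_k})\|^2+(z_k^TV_ky)^2.\tag{3.3}$$

**Definition 3.1.** The answer $z_k\perp q_k$ is *admissible* if:

- **(A1)** $\|z_k\|^2\le4m^{1/3}$.
- **(A2)** $|z_k^Tq_i|\le\eta\sqrt{1-(q_k^Tq_i)^2}$ for every $i<k$.
- **(A3)** $|z_k^Tu|\le\eta\sqrt t\,\|u\|$ whenever $t\ge1$ and $u$ is a combination of $t$ columns of $(I-q_kq_k^T)V_k$.

These conditions will make the multipliers smaller than one. The next lemma shows that admissible answers can raise a $1/\ln m$ fraction of the singular values, up to a constant, by a power of $m$.

**Lemma 3.2 (One phase).** *Suppose that after $k_0$ steps the current matrix $V$ satisfies $\sigma_d(V)\ge\mu>0$, where $m^{5/6}\le d\le m-k_0$. Put*
$$p=\lceil60d/\ln m\rceil,\qquad b=d-p,\qquad d'=\lceil d/(8\ln m)\rceil.$$
*The next $b$ steps can be answered admissibly, with each answer depending only on the columns named so far, so that for every choice of columns the resulting matrix $V'$ satisfies*
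$$\sigma_{d'}(V')\ge m^{1/500}\mu.$$

*Proof.* Choose $C\in\mathbb R^{d\times m}$ with $\|C\|\le1$ such that $B=CV$ has $\sigma_d(B)\ge\mu/2$ and any $d$ unused columns of $B$ are independent. To find $C$, start from the leading $d$ left singular vectors of $V$ and perturb. Since any $d$ unused columns of $V$ are independent, we need only avoid the zeros of finitely many nonzero polynomials in $C$.

*The answers.* Let $j_1,\dots,j_b$ be the columns named in this phase. Let $P_i$ be the orthogonal projector onto the complement of the span of $B(:,j_1),\dots,B(:,j_i)$. At step $k=k_0+i$ we answer
$$z_k=\tau C^TP_ig_i,$$
with $g_i\in\mathbb R^d$ chosen below. Since $P_iCV_k=P_iB$, we have
$$z_k^TV_k=\tau g_i^TP_iB.\tag{3.4}$$
This row vanishes in columns $j_1,\dots,j_i$. In particular, $z_k\perp q_k$.

Fix the past and the column $j_i$, and suppose that $g_i$ is standard Gaussian. Then $z_k$ is Gaussian with covariance at most $\tau^2I$.

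- By Markov's inequality, $\|g_i\|^2\le4m$ with probability at least $3/4$. This implies (A1).
- For an earlier vector $q_l$, the variable $z_k^Tq_l=z_k^T(I-q_kq_k^T)q_l$ has variance at most $\tau^2(1-(q_k^Tq_l)^2)$. So (A2) fails with probability at most $2mn^{-8}$.
- By Theorem 2.2, the projection of $z_k$ onto a fixed subspace of dimension at most $t$ has norm above $\eta\sqrt t$ with probability at most $\exp(-t(4\sqrt{\ln n}-1)^2/2)\le n^{-4t}$. So (A3) fails with probability at most $\sum_{t\ge1}n^{-3t}$.

Thus, with probability at least $1/2$, the answer is admissible and $\|g_i\|^2\le4m$.

Now consider the finite tree of all sequences $(j_1,\dots,j_i)$ with $1\le i\le b$. At each node, given the vectors at its ancestors, draw a Gaussian vector conditioned on this event. Along any fixed path, the joint density of $g_1,\dots,g_b$ is at most $2^b$ times the standard Gaussian density.

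*The effect along one path.* Iterating (3.3), and using (3.4) and $\|C\|\le1$, gives
$$\|V'y\|^2\ge\min_{y'}\Big(\|B(y+y')\|^2+\sum_{i=1}^b\big(\tau g_i^TP_iB(y+y')\big)^2\Big),\tag{3.5}$$
where $y'$ ranges over the vectors supported on $\{j_1,\dots,j_b\}$.

Apply Gram–Schmidt to $B(:,j_1),\dots,B(:,j_b)$ and complete the result to an orthonormal basis of $\mathbb R^d$. This basis depends on the path but not on the $g_i$. In it, the rows $\tau g_i^TP_i$ form a matrix $W=(W_1\ W_2)$, where $W_1$ is $b\times b$ and strictly upper triangular.

Let $B_2$ consist of the last $p$ rows of $B$ in this basis. As $y'$ varies, the first $b$ coordinates of $B(y+y')$ take all values, while the last $p$ remain equal to $B_2y$. So (3.5) says that
$$V'^TV'\succeq B_2^TTB_2,$$
where $T$ is the Schur complement of the leading $b\times b$ block in $I+W^TW$. Since $B_2B_2^T\succeq(\mu^2/4)I$,
$$\sigma_t(V')^2\ge(\mu^2/4)\,\sigma_t(T)\qquad(1\le t\le p).\tag{3.6}$$

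*All paths at once.* For large $m$ we have $b\ge d/2$, $\ln(\tau^2b)\ge(\ln m)/7$ and $p-2\ge59d/\ln m$. Hence $(p-2)\ln(\tau^2b)\ge e^2b$, and Lemma A.1 applies when the $g_i$ are standard Gaussian. The probability that $\ln\det T<b$ on some path is therefore at most
$$n^b\,2^b\exp(-b\,m^{2/3}/8)<1.$$
Fix the vectors in the tree so that $\ln\det T\ge b$ on every path.

We have $\|T\|\le1+\|W\|_F^2\le m^2$. The eigenvalues of $T$ below $e^{b/(2p)}$ contribute at most $b/2$ to $\ln\det T$. So at least $b/(4\ln m)\ge d/(8\ln m)$ eigenvalues are at least $e^{b/(2p)}$.

Finally, $p\le61d/\ln m$ gives $e^{b/(2p)}\ge m^{1/244}$. By (3.6),
$$\sigma_{d'}(V')\ge\tfrac12m^{1/488}\mu\ge m^{1/500}\mu.\qquad\square$$

**Lemma 3.3 (Large growth with small multipliers).** *There is an integer $K\le m$ with the following property. For every sequence of distinct columns $\alpha_1,\dots,\alpha_K$ there are vectors $x_1,\dots,x_K\in\mathbb R^m$, with $x_k$ depending only on $\alpha_1,\dots,\alpha_k$, such that the recurrence*
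$$v_k=V_k(:,\alpha_k),\qquad V_{k+1}=V_k-\frac{v_kx_k^TV_k}{x_k^Tv_k}$$
*satisfies:*

1. *$\|x_k\|^2\le m$ and $x_k^Tv_k\ge\|v_k\|/2>0$;*
2. *$x_l^TV_k=0$ for $l<k$;*
3. *$|x_l^Tv_k|\le(1-1/m)\,x_k^Tv_k$ for $l>k$;*
4. *$\|V_{K+1}\|\ge m^{\ln m/(3500\ln\ln m)}$.*

*Proof.* Start with $d=\lfloor m/2\rfloor$ and $\mu=1$, and apply Lemma 3.2 repeatedly while $d\ge m^{5/6}$. Each value of $d$ is at most half the previous one, so their sum is at most $m$. This gives both the hypothesis $d\le m-k_0$ and the bound $K\le m$ on the total number of steps.

Each phase divides $d$ by at most $8\ln m$. There are thus at least $\ln m/(7\ln\ln m)$ phases, which proves part 4.

Put
$$x_k=e^{-4\eta^4k}(q_k+z_k).$$
The recurrence is then (3.1), and part 2 is (3.2). Part 1 follows from (A1) and
$$4\eta^4m=1024\,m^{-1/3}\ln^2n\le\ln2.$$

For part 3, let $l>k$ and $c=|q_l^Tq_k|$. The vector $q_l$ is a combination of $l-k$ columns of $V_{k+1}$. By (3.1), it equals $u-q_kz_k^Tu$, where $u$ is the same combination of columns of $(I-q_kq_k^T)V_k$. Since $\|u\|\le1$, (A3) gives
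$$c\le\eta\sqrt{l-k}.\tag{3.7}$$
By (A2),
$$\frac{|x_l^Tv_k|}{x_k^Tv_k}\le e^{-4\eta^4(l-k)}\big(c+\eta\sqrt{1-c^2}\big).$$
If $c\le1/2$, the right side is at most $1/2+\eta$. If $c>1/2$, then (3.7) gives $l-k\ge1/(4\eta^2)$, and the right side is at most
$$e^{-\eta^2}\sqrt{1+\eta^2}\le e^{-\eta^2/2}.$$
Both bounds are at most $1-1/m$ for large $m$. $\square$

### 3.2 The Lower Bound for Sketching Rules

**Theorem 3.4 (Growth of every sketching rule).** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le1$, let $n$ be sufficiently large in terms of $\epsilon$, and let $r\le n^{1-\epsilon}$. For every $r$-sketching rule there is a nonsingular $A\in\mathbb R^{n\times n}$ on which this rule, combined with partial pivoting, gives*
$$\rho_{col}(A)\ge n^{c\,\epsilon^2\ln n/\ln\ln n}.$$
*Partial pivoting meets no ties before this growth is reached.*

**Remark 3.5.** Fixing the seed makes a randomized rule deterministic. So no randomized rule with this access to $A$ guarantees polynomial growth for every seed. The theorem does not exclude a bound that holds with high probability for each fixed matrix.

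*Proof.* We reveal an orthogonal factor of $A$ only as the rule asks about it. This is the resisting-oracle method of Nemirovski and Yudin [12].

Put $m=\lfloor n^{\epsilon/7}\rfloor$ and apply Lemma 3.3 with $D=8/\epsilon$. Write
$$y_k=\frac{x_k}{2m},\qquad \pi_k=y_k^Tv_k\ge\frac{\|v_k\|}{4m}.$$
Choose $N$ so that $\binom{V_1}{N}$ is orthogonal. We will take
$$A=QM_\zeta,\qquad M_\zeta=\begin{pmatrix}V_1\\ \zeta N\end{pmatrix},$$
where $Q$ is orthogonal and $0<\zeta\le1$. Then $A$ is nonsingular, $\|A\|=1$, and $A^TA$ does not depend on $Q$. Let $Q_1$ denote the first $m$ columns of $Q$.

*Step 1: A sufficient condition on $Q$.* Let $\alpha$ and $\beta$ be sequences of $K$ distinct columns and $K$ distinct rows. Call $Q$ *good* for $(\alpha,\beta)$ if, for every $k\le K$,
$$\mathbf e_{\beta_k}^TQ_1V_k\ \text{ is a multiple of }\ y_k^TV_k,\tag{3.8}$$
$$\Big\|Q_1v_k-\sum_{l=k}^K(y_l^Tv_k)\,\mathbf e_{\beta_l}\Big\|_\infty\le\frac{\pi_k}{4m}.\tag{3.9}$$

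Suppose $Q$ is good, and eliminate $QM_0=Q_1V_1$ in the column order $\alpha$. Assume inductively that $S_k=Q_1V_k$. By (3.9) and part 3 of Lemma 3.3, entry $\beta_k$ of the pivot column is at least $(1-\frac1{4m})\pi_k$. Every other entry has modulus at most $(1-\frac3{4m})\pi_k$. Partial pivoting therefore selects $\beta_k$, and (3.8) gives $S_{k+1}=Q_1V_{k+1}$.

There are finitely many pairs $(\alpha,\beta)$, and the good matrices for each pair form a compact set. For a fixed pivot order, the Schur complements are continuous wherever the pivots are nonzero. Hence there is one $\zeta\in(0,1]$ that works for every pair and every good $Q$: partial pivoting on $QM_\zeta$ in the column order $\alpha$ selects $\beta$ without ties, and
$$\|S_{K+1}\|\ge\tfrac12\|V_{K+1}\|.\tag{3.10}$$
Fix this $\zeta$ and give the rule $A^TA=M_\zeta^TM_\zeta$.

*Step 2: Answering the rule.* We maintain a subspace $\mathcal W\subset\mathbb R^n$, initially zero, on which $Q^T$ has been defined as an isometry. The product $\omega^TA$ is determined for every $\omega\in\mathcal W$.

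Suppose the rule requests a vector $\omega\notin\mathcal W$. Normalize its component orthogonal to $\mathcal W$, and let $Q^T$ map this unit vector to an unused coordinate vector with index greater than $m+K$. Enlarge $\mathcal W$ and report $\omega^TA$.

Suppose the rule chooses $\alpha_k$. This determines $y_k$. Choose $\beta_k$ to minimize the norm of the projection of $\mathbf e_{\beta_k}$ onto $\mathcal W$, and let $f_k$ be the normalized component of $\mathbf e_{\beta_k}$ orthogonal to $\mathcal W$. Define
$$f_k^TQ=\big(y_k^T,\ R(k,:),\ 0\big).$$
Here $R$ is the lower triangular Cholesky factor of $I-YY^T$, and $Y$ has rows $y_1^T,\dots,y_K^T$. The factor exists because $\|Y\|_F\le1/2$, and its $k$th row depends only on $y_1,\dots,y_k$. The rows of $(Y\ R)$ are orthonormal, so $Q^T$ remains an isometry. Add $f_k$ to $\mathcal W$, and report $\beta_k$ and $A(\beta_k,:)$.

During the first $K$ stages,
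$$\dim\mathcal W\le m(r+1)\le2n/m^6.$$
In particular, unused coordinate vectors are always available. The squared projections of $\mathbf e_1,\dots,\mathbf e_n$ onto $\mathcal W$ sum to $\dim\mathcal W$, so the smallest is at most $2m^{-6}$. It follows that the $\beta_k$ are distinct and that
$$\|f_k-\mathbf e_{\beta_k}\|\le2m^{-3}.\tag{3.11}$$

*Step 3: Completing $Q$.* For large $n$, every subspace of dimension at least $n/2$ contains a unit vector whose entries have modulus at most $6\sqrt{\ln n/n}$. Indeed, with positive probability a standard Gaussian vector in the subspace has norm at least $\sqrt n/2$ and all entries at most $3\sqrt{\ln n}$ in modulus. After stage $K$, use this fact repeatedly to obtain $F\in\mathbb R^{n\times m}$ with orthonormal columns in $\mathcal W^\perp$ that obey this entrywise bound.

The components of $\mathbf e_1,\dots,\mathbf e_m$ orthogonal to $Q^T\mathcal W$ span a space of dimension at most $m$. Let $Q$ map this space isometrically into the range of $F$, and extend $Q$ to an orthogonal matrix. Then, for every $v\in\mathbb R^m$,
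$$Q_1v=\sum_{l=1}^K(y_l^Tv)f_l+Fu\qquad\text{for some }u\text{ with }\|u\|\le\|v\|.\tag{3.12}$$

The vector $\mathbf e_{\beta_k}$ is orthogonal to the range of $F$ and to every $f_l$ with $l>k$. Also $y_l^TV_k=0$ for $l<k$. So (3.12) gives (3.8).

By (3.11) and (3.12), the left side of (3.9) is at most
$$2m^{-2}\pi_k+6\sqrt{m\ln n/n}\,\|v_k\|\le\big(2+24\sqrt{\ln n}\big)m^{-2}\pi_k\le\frac{\pi_k}{4m},$$
where we used $n\ge m^7$. Thus $Q$ is good.

*Step 4: Conclusion.* Run the rule on the completed matrix $A$. By induction on the stage, it receives the answers given in Step 2 and chooses $\alpha_k$, and partial pivoting chooses $\beta_k$ by Step 1. By (3.10) and Lemma 3.3,
$$\rho_{col}(A)\ge\frac{\|S_{K+1}\|}{\sqrt n}\ge\frac{1}{2\sqrt n}\,m^{\ln m/(3500\ln\ln m)}.$$
Since $\ln m=(\epsilon/7+o(1))\ln n$, the theorem follows with $c=10^{-6}$. $\square$

### 3.3 A Rule That Matches the Lower Bound

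Let $G_k$ be the Gram matrix of the $d=n-k+1$ unused columns of $S_k$. For such a column $j$, let $\ell_t(j)$ be the fraction of $e_t(G_k)$ contributed by the principal minors that contain $j$. Then
$$\sum_j\ell_t(j)=t\qquad(1\le t\le d).$$
These are the inclusion probabilities of volume sampling [3]. Related determinant identities are used to analyze randomly pivoted LU in [4].

Put $h=\ln n$, and let $a\ge500$ be the solution of
$$a=500\,e^{h/a}.$$
Then $a=(1+o(1))\ln n/\ln\ln n$. Define the thresholds
$$\theta(t)=\ln\|A\|_F^2+a\ln(n/t).$$

**Algorithm 3.6 (Gaussian elimination with multiscale column pivoting).**

**Input:** a nonsingular $n\times n$ matrix $A$.
**Output:** a pivoted LU factorization with $|L_{ij}|\le1$.

For $k=1,\dots,n-1$:

1. **Find** the least $s$ with $\gamma_s(G_k)>\theta(s)$. If there is none, put $s=\infty$.
2. **Select** the first unused column if $s=\infty$. Otherwise select the first column $j$ that minimizes
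$$\max_{s\le t\le d}\frac{\ell_t(j)}{t^2\,\ell_s(j)}.$$
3. **Select** the row by partial pivoting and **eliminate**.

We call $s$ the *scale* of the stage. The algorithm is a $0$-sketching rule. It needs only the characteristic polynomials of $G_k$ and of its principal submatrices of order $d-1$, so it uses polynomially many arithmetic operations.

**Lemma 3.7 (One stage).** *Write $\gamma_t=\gamma_t(G_k)$ and $\gamma_t'=\gamma_t(G_{k+1})$. There are numbers $\xi_t,\delta_t\ge0$, equal to zero for $t\ge d$, such that*
$$\gamma_t'=\gamma_{t+1}+\xi_t+\delta_t,\qquad \gamma_{t+1}+\xi_t\le\gamma_t,\qquad \sum_t\delta_t\le h,\tag{3.13}$$
$$\gamma_t'\le\gamma_t+\xi_{t-1}\le\gamma_{t-1}\qquad(t\ge2).\tag{3.14}$$
*If the scale $s$ is finite, then also*
$$\sum_{u=s}^{t-1}\xi_u\le2\ln(2t/s)\qquad(t\ge s).\tag{3.15}$$

*Proof.* Let $j$ be the selected column, and let $H$ be the Schur complement of $G_k(j,j)$ in $G_k$. Then $G_k$ is a positive semidefinite rank-one update of $H$ padded with zeros. Lemma 2.1 and continuity give $\gamma_{t+1}\le\gamma_t(H)\le\gamma_t$.

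The determinant formula for Schur complements gives $G_k(j,j)\,e_{t-1}(H)=\ell_t(j)\,e_t(G_k)$. Hence, for $t<d$,
$$\xi_t:=\gamma_t(H)-\gamma_{t+1}=\ln\frac{\ell_{t+1}(j)}{\ell_t(j)}\ge0.$$
This argument applies to every column, so each $\ell_t(j)$ is nondecreasing in $t$.

Elimination changes the other columns only by multiples of the pivot column. Their components orthogonal to that column have Gram matrix $H$. Thus $G_{k+1}=H+ww^T$ for some $w$. Lemma 2.1 gives (3.14) and $\delta_t:=\gamma_t'-\gamma_t(H)\ge0$ for $t<d$. Partial pivoting gives
$$\sum_t\delta_t=\ln\frac{\det G_{k+1}}{\det H}=\ln\frac{\|S_k(:,j)\|^2}{S_k(\beta_k,j)^2}\le h.$$

For (3.15), put $\ell_t(j)=1$ for $t>d$. Then
$$\sum_j\sum_{i\ge1}4^{-i}\ell_{2^is}(j)\le s=\sum_j\ell_s(j).$$
So some column has $\ell_{2^is}(j)\le4^i\ell_s(j)$ for all $i\ge1$. By monotonicity, it has $\ell_t(j)\le4(t/s)^2\ell_s(j)$ for all $t\ge s$. The selected column satisfies the same inequality, which is (3.15). $\square$

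**Theorem 3.8 (Growth of Algorithm 3.6).** *For every nonsingular $A\in\mathbb R^{n\times n}$, Algorithm 3.6 gives*
$$\rho_{col}(A)\le e^a\,n^{1+a/2}=n^{(1/2+o(1))\ln n/\ln\ln n}.$$

*Proof.* We prove by induction on $k$ that
$$\gamma_1(G_k)\le\theta(1)+2a+h,\qquad \gamma_t(G_k)\le\theta(t)+2a\quad(t\ge2).\tag{3.16}$$
Since $\gamma_1(G_k)=\ln\|S_k\|_F^2$, this implies the theorem. For $k=1$ it follows from $\gamma_t(G_1)\le\ln\|A\|_F^2$. Assume that it holds before stage $k$.

*The case $t=1$.* If stage $k-1$ has scale $s>1$, then (3.13) gives $\gamma_1(G_k)\le\theta(1)+h$. If $s=1$, then (3.13) and (3.15) give
$$\gamma_1(G_k)\le\theta(2)+2a+2\ln4+h\le\theta(1)+2a+h.$$

*The case $t=T$ with $2\le T\le n$.* Put $\psi=\theta(T)-h-a$, and define
$$E(G)=\sum_{t=2}^T\big(\gamma_t(G)-\theta(t-1)\big)_+,\qquad \Phi(G)=\sum_{t\ge1}\big(\gamma_t(G)-\psi\big)_+.$$
Let $k_0\le k$ be the least index such that stages $k_0,\dots,k-1$ all have scale at most $T$. Then $E(G_{k_0})=0$. This is immediate if $k_0=1$, and otherwise follows from (3.14) at stage $k_0-1$.

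Consider one of the stages $k_0,\dots,k-1$, with scale $s\le T$. By (3.14), the terms of $E$ with $t\le s$ vanish after the stage, and each term with $t>s$ increases by at most $\xi_{t-1}$. So
$$E\text{ increases by at most }2\ln(2T/s).\tag{3.17}$$

Put $M=Te^{3+h/a}$, so that
$$\theta(t)+2a-\psi=a\ln(M/t).\tag{3.18}$$
By the induction hypothesis, $\gamma_t\le\psi$ for $t\ge M$. For $t<s$ and for $t\ge M$, use $\gamma_t'\le\gamma_t+\delta_t$. For $s\le t<M$, use the equality in (3.13). It follows that $\Phi$ decreases by at least
$$(\gamma_s-\psi)-\sum_{s\le t<M}\xi_t-h.$$
Here $\gamma_s-\psi\ge a\ln(T/s)+h+a$, and the sum is at most $2\ln(4M/s)$ by (3.15). The decrease is therefore at least
$$(a-2)\ln(T/s)+a-9-2h/a\ \ge\ \frac a2\ln(2T/s),\tag{3.19}$$
because $a\ge500$ and $h/a=\ln(a/500)$.

If $k_0<k$, then (3.16) and (3.18) give
$$\Phi(G_{k_0})\le h+a\sum_{1\le t\le M}\ln(M/t)\le h+aM\le2aM.$$
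Summing (3.17) and (3.19) over the stages yields $E(G_k)\le8M$. This also holds when $k_0=k$.

At least $T/3$ indices $t\le T$ satisfy $t-1\ge T/2$. For each of them, $\gamma_t(G_k)\ge\gamma_T(G_k)$ and $\theta(t-1)\le\theta(T)+a\ln2$. Hence
$$\gamma_T(G_k)\le\theta(T)+a\ln2+24e^{3+h/a}\le\theta(T)+2a,$$
since $24e^3<500$. $\square$

**Corollary 3.9.** *Fix $0<\epsilon\le1$ and let $0\le r\le n^{1-\epsilon}$. Then*
$$\inf_{r\text{-sketching rules}}\ \sup_{A\text{ nonsingular}}\rho_{col}(A)=n^{\Theta(\ln n/\ln\ln n)},$$
*where the implied constants depend only on $\epsilon$.*

## 4. Limitations and Future Work

The results are asymptotic, and the constants have not been optimized. The matrices in Theorem 3.4 are nearly singular. Algorithm 3.6 is much more expensive than GERCP, and its purpose is to show that the lower bound has the right order.

We have not settled whether every nonsingular matrix has some column order for which GEPP has polynomial growth. Theorem 3.4 shows that a method for finding such an order would need either randomness unknown to the adversary or information beyond Definition 2.3, such as the individual multipliers. The leading constant in Corollary 3.9 also remains open.

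## Appendix

The limiting distribution found by Dykema and Haagerup [5] shows that a triangular Gaussian matrix has many very small singular values. We need the following finite-dimensional form of this effect.

**Lemma A.1 (Triangular Gaussian matrices).** *Let $b\ge1$ and $p\ge3$ be integers, and let $\tau>0$. Suppose that $\nu=\ln(\tau^2b)$ satisfies $(p-2)\nu\ge e^2b$. Let $W\in\mathbb R^{b\times(b+p)}$ have independent $\mathcal N(0,\tau^2)$ entries in the positions $(i,l)$ with $l>i$, and zeros elsewhere. Let $T$ be the Schur complement of the leading $b\times b$ block in $I+W^TW$. Then*
$$\mathbb P\{\ln\det T<b\}\le\exp\big(-b/(8\tau^2)\big).$$

*Proof.* Let $W_1$ consist of the first $b$ columns of $W$, and put $f(X)=\ln\det(I+X^TX)$. Then $\ln\det T=f(W)-f(W_1)$.

Row $i$ of $W$ is Gaussian in a coordinate subspace of dimension $b+p-i$. The later rows almost surely span $b-i$ dimensions of that subspace. The squared distance of row $i$ from their span is therefore distributed as $\tau^2\chi_p^2$. By Jensen's inequality and $\mathbb E(1/\chi_p^2)=1/(p-2)$,
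$$\mathbb Ef(W)\ge\mathbb E\ln\det(WW^T)\ge b\ln\big(\tau^2(p-2)\big).\tag{A.1}$$

Next, $\det(I+W_1^TW_1)$ is the sum of the squares of all minors of $W_1$, including the empty one. The minors of order $b-u$ contribute, in expectation, $\tau^{2(b-u)}$ times the number of placements of $b-u$ nonattacking rooks above the diagonal.

These placements correspond to partitions of $\{1,\dots,b\}$ into $u$ blocks [10]: a rook at $(i,l)$ says that $l$ follows $i$ in its block. There are at most $u^b/u!$ such partitions. Using $u^b\le(b/(e\nu))^be^{\nu u}$ and $e^\nu=\tau^2b$, we obtain
$$\mathbb E\det(I+W_1^TW_1)\le\sum_{u=1}^b\tau^{2(b-u)}\frac{u^b}{u!}\le\Big(\frac{\tau^2b}{e\nu}\Big)^b\sum_{u\ge0}\frac{b^u}{u!}=\Big(\frac{\tau^2b}{\nu}\Big)^b.$$
Together with (A.1) and Jensen's inequality, this gives
$$\mathbb E\ln\det T\ge b\ln\frac{(p-2)\nu}{b}\ge2b.$$

For a matrix $X$ with $b$ rows, the gradient $2X(I+X^TX)^{-1}$ of $f$ has rank at most $b$ and spectral norm at most one. So $f$ is $\sqrt b$-Lipschitz in the Frobenius norm. Hence $\ln\det T$ is a $2\tau\sqrt b$-Lipschitz function of the underlying standard Gaussian variables. Apply Theorem 2.2 to its negative with $u=b$. $\square$

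**Proof of Lemma 2.1.** Let $H$ have order $d$. The cases $t=1$ and $t>d$ are immediate, so let $2\le t\le d$. After an orthogonal change of basis, $H=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $H_i$ be $H$ with row and column $i$ deleted.

The identity $e_u(H)=e_u(H_i)+\lambda_ie_{u-1}(H_i)$ and Newton's inequalities give
$$\gamma_u(H_i)\le\gamma_u(H)\le\gamma_{u-1}(H_i)\qquad(1\le u\le d).$$
In particular, $\gamma_t(H)\le\gamma_{t-1}(H_i)\le\gamma_{t-1}(H)$. We also have
$$e_u(H+ww^T)=e_u(H)+\sum_iw_i^2\,e_{u-1}(H_i).$$
Taking $u=t$ and $u=t-1$ shows that $e^{\gamma_t(H+ww^T)}$ is a weighted mean of $e^{\gamma_t(H)}$ and the numbers $e^{\gamma_{t-1}(H_i)}$. All of these lie between $e^{\gamma_t(H)}$ and $e^{\gamma_{t-1}(H)}$. $\square$
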